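\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{{\rm F}}

\title{Arbitrary Equations in a Haar Matrix:\\ A Gaussian Law and Two Dynamical Converses}
\author{Claude}
\date{Autonomous unpublished manuscript}

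\begin{document}
\maketitle

\begin{abstract}
Let $O$ be an $N\times N$ Haar orthogonal matrix, and let $X\in\RR^{N\times r}$ have bounded norm and depend on $O$ in an \emph{arbitrary} way. We show that, for $r$ fixed and $N\to\infty$, the pair $(X,Y)=(X,OX)$ can be coupled with two independent matrices $G,H\in\RR^{N\times r}$ of i.i.d.\ $\mathcal N(0,1/N)$ entries so that
\[
X^\top X=Y^\top Y=X^\top GG^\top X+Y^\top HH^\top Y+o(1)\;.
\]
These are the fixed-point equations of dynamical mean-field theory. They therefore hold for every bounded solution of every system of equations that uses $O$ and $O^\top$ a bounded number of times. No linearity, convexity, monotonicity or contraction is assumed.

We prove two converses for a bounded deterministic set $T$ of pairs $(X,Y)$. First, if $T$ contains approximate solutions of the mean-field equations, then its convex hull contains approximate solutions of $Y=OX$. The Gaussian criterion is thus exact for convex sets. Second, let $T$ be arbitrary, and suppose that it contains the leaves of a tree of solutions of either problem. The tree is rooted at the origin and has fixed depth, sufficiently wide branching, orthogonal sibling increments, and increments of norm at most $\delta$. Then a bounded number of matrix--vector products suffices to find $(X,Y)\in T$ with $\|Y-OX\|\le5\delta$. The results are asymptotic, and only the products are counted, not the computation between them.
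\end{abstract}

\section{Introduction}
We consider systems of equations in which a Haar orthogonal matrix $O\in\RR^{N\times N}$ and its transpose act a bounded number of times. Let the columns of $X\in\RR^{N\times r}$ be the vectors to which $O$ is applied, together with the vectors produced by $O^\top$. Every such system then reads
\begin{equation}\label{problem}
Y=OX,\qquad (X,Y)\in T,
\end{equation}
where the set $T\subset\RR^{N\times r}\times\RR^{N\times r}$ does not involve $O$. The linear system $(O^\top AO+B)x=u$ is a case with $r=2$. Other cases are TAP equations, fixed points of vector approximate message passing, sublevel sets of nonconvex cost functions, and finite trajectories started from an unspecified initial condition.

\c{C}akmak and Opper \cite{CO} proved a Gaussian law for $(O^\top AO+B)^{-1}u$ with $A,B$ positive definite. They approach this vector by a contracting dynamics, which they analyze with the ``Householder dice'' of \cite{Lu}. Like the state evolution results of \cite{Bolthausen,VAMP}, their argument describes the solution to which a dynamics converges. This leaves two questions. Which part of the Gaussian description holds for \emph{all} solutions of \eqref{problem}? And which systems can be solved by a dynamics?

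For Gaussian matrices, statements about all solutions come from Gordon's comparison theorem \cite{Gordon}, which is exact for convex problems \cite{TOH}. Its classical form handles one vector at a time. Versions with matrix variables were obtained only recently \cite{CY,MG,MC}, again for Gaussian matrices. For Haar matrices, sharp results of this type are known for the intersection of convex cones \cite{ALMT} and for particular problems that can be rewritten with a Gaussian matrix \cite{TH}. These do not cover \eqref{problem} for a general $T$.

On the second question, incremental algorithms reach the ground state of spherical and Ising spin glasses that have no overlap gap \cite{Subag,Montanari,EMS}. Conversely, the absence of branching trees of solutions obstructs Lipschitz algorithms \cite{HS1,HS2}. The two sides are matched there through variational formulas specific to each model.

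We answer the first question for every $T$ and every fixed $r$. For the second, we show that a finely branching tree of solutions rooted at the origin always yields a successful dynamics, whatever the set $T$.

\subsection{Proof Strategy: Mean-Field Equations Without Causality}
Call a matrix with $N$ rows \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1/N)$. Dynamical mean-field theory splits each iterate into a Gaussian part and a remainder orthogonal to it,
\[
X=G\cA+\widetilde X,\qquad Y=H\cB+\widetilde Y\;.
\]
The product $O\widetilde X$ becomes the next $H\cB$, and $O^\top\widetilde Y$ becomes the next $G\cA$. At a fixed point, $\widetilde X^\top\widetilde X=\cB^\top\cB$ and $\widetilde Y^\top\widetilde Y=\cA^\top\cA$. Equivalently, the \emph{defect}
\begin{equation}\label{defect}
\Delta(X,Y)\doteq\|X^\top X-Y^\top Y\|+\|X^\top X-X^\top GG^\top X-Y^\top HH^\top Y\|
\end{equation}
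vanishes. We prove that these equations remain valid when no dynamics is available.

To do so, we penalize the difference $X-O^\top Y$ by a quadratic form that depends on a parameter $t\in[0,1)$. Near $t=1$ the penalty enforces \eqref{problem}, and at $t=0$ it decouples $X$ from $Y$. We measure, in this quadratic form, the distance from $T$ to a Gaussian field whose covariance is chosen optimally. The main step shows that this distance is no larger at $t=0$ than at any later $t$. Optimality of the covariance bounds a susceptibility matrix, and integration by parts on the orthogonal group converts that bound into the sign of the $t$-derivative. The argument needs the overlap matrix of two replicas to be symmetric. We enforce this by a Ghirlanda--Guerra perturbation \cite{GG}, following an idea of Panchenko \cite{Panchenko}, and we use the contact-point method of Mourrat \cite{Mourrat}.

For the converses we restore causality by delaying the Gaussian fields. The errors caused by the delay form a telescoping sum, which takes the place of the contraction used in \cite{CO}.

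\subsection{Main Results}
\begin{assumption}\label{as1}
The integer $r$ is fixed. The sets $T\equiv T_N\subset\RR^{N\times r}\times\RR^{N\times r}$ are deterministic, nonempty and compact, and their elements are bounded in norm uniformly in $N$.
\end{assumption}

\begin{definition}
The sequence $T$ is \emph{solvable} if $\min_T\|Y-OX\|\to0$ in probability. It is \emph{mean-field solvable} if $\min_T\Delta(X,Y)\to0$ in probability, where $G,H\in\RR^{N\times r}$ are independent and Gaussian.
\end{definition}

The second notion does not involve $O$.

\begin{theorem}[Gaussian Law]\label{th1}
For every $r$ and $\eps>0$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $X\in\RR^{N\times r}$ be random with $\|X\|_\F\le1$, depending on the Haar matrix $O$ in any way. Then, on an enlargement of the probability space, there are Gaussian matrices $G,H\in\RR^{N\times r}$, independent of each other, such that
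\[
\PP\bigl(\Delta(X,OX)>\eps\bigr)\le e^{-cN}\;.
\]
In particular, under Assumption~\ref{as1}, every solvable $T$ is mean-field solvable.
\end{theorem}

A \emph{procedure} is a randomized measurable rule that knows $T$ and has access to $O$ only through adaptively chosen products $Ou$ and $O^\top u$. Its other computations are unrestricted.

\begin{theorem}[Convex Converse]\label{th2}
Let Assumption~\ref{as1} hold with $\|X\|_\F,\|Y\|_\F\le1$ on $T$, and let $T$ be mean-field solvable. For every fixed $n$, a procedure using $2rn$ products returns $n$ points of $T$ whose average $(\bar X,\bar Y)$ satisfies
\[
\|\bar Y-O\bar X\|\le 4/n+o(1)\;.
\]
Hence the convex hull of $T$ is solvable. A convex $T$ is solvable if and only if it is mean-field solvable.
\end{theorem}

For general sets, we replace convexity by the absence of an overlap gap, in the following sense.

\begin{definition}
A \emph{$(\delta,d,b)$-tree in $T$} is a family of increments $(X_v,Y_v)$, indexed by the non-root vertices of the $b$-ary tree of depth $d$, such that:
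\begin{enumerate}
\item[(i)] $\|X_v\|_\F,\|Y_v\|_\F\le\delta$ for all $v$;
\item[(ii)] $X_v^\top X_w=Y_v^\top Y_w=0$ whenever $v\ne w$ are siblings;
\item[(iii)] the sum of the increments along each path from the root to a leaf lies in $T$.
\end{enumerate}
Writing all $X_v$ side by side, and likewise all $Y_v$, we regard these trees as a set $T^{\delta,d,b}$ of pairs of matrices with a fixed number of columns.
\end{definition}

\begin{theorem}[Converse Without an Overlap Gap]\label{th3}
For all $r$ and $d$ there is an integer $b$ with the following property. Let Assumption~\ref{as1} hold and fix $\delta>0$. Suppose that $T^{\delta,d,b}$ is mean-field solvable, which is the case if it is solvable. Then a procedure using $2rd$ products returns a point $(X,Y)\in T$ such that
\[
\lim_{N\to\infty}\PP\bigl(\|Y-OX\|\le5\delta\bigr)=1\;.
\]
\end{theorem}

The error does not depend on the depth $d$. The case of interest is $\delta$ small and $d$ of order $\delta^{-2}$ or larger, where the leaves can have norm of order one.

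\begin{remark}
The contraction of \cite{CO} can be read off from Theorem~\ref{th1} without running a dynamics. Let $E_A,E_B$ be deterministic, traceless and of bounded norm, not necessarily symmetric, and let $u$ be a bounded deterministic vector. Put $\sigma_A^2\doteq\|E_A\|_\F^2/N$ and $\sigma_B^2\doteq\|E_B\|_\F^2/N$. Let $\gamma$ be any bounded solution of
\[
\gamma=O^\top E_Ay,\qquad y=Ox,\qquad x=E_B\gamma+u\;.
\]
Apply the theorem to $X=[x,\gamma]$, and let $P,P'$ project onto the columns of $G,H$. The two diagonal entries in \eqref{defect} give, up to $o(1)$,
\[
\|P^\perp\gamma\|=\|P'E_Ay\|\le\sigma_A\|P'^\perp y\|=\sigma_A\|Px\|\le\sigma_A\sigma_B\|P^\perp\gamma\|\;.
\]
Here we used $P'E_AP'=o(1)$, $\|P'E_A\|=\sigma_A+o(1)$, their analogues for $E_B$, and $Pu=o(1)$. If $\limsup\sigma_A\sigma_B<1$, which is the condition $\rho<1$ of \cite{CO}, then $\gamma$ lies within $o(1)$ of the span of $G$.
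\end{remark}

\begin{remark}
Mean-field solvability alone does not imply solvability. Take $r=1$ and let both $X$ and $Y$ range over $\{\pm N^{-1/2}\}^N$. Each of $(G^\top X)^2$ and $(H^\top Y)^2$ can approach any value in $[0,2/\pi]$, so this set is mean-field solvable. A union bound over its $4^N$ points shows that it is not solvable.
\end{remark}

\subsection{Organization}
Section~\ref{sec2} derives the three theorems from an interpolation inequality, Proposition~\ref{P1}. Section~\ref{sec3} proves that inequality, and Section~\ref{sec4} lists open problems. The symmetry of the overlap matrix is established in Appendix~\ref{app}.

\subsection{Notations}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\F$ and $(\cdot,\cdot)_\F$ for the Frobenius norm and inner product, and $P^\perp\doteq I-P$. A \emph{frame} is a matrix with orthonormal columns. The set $\BB$ consists of the pairs $(X,Y)$ with $\|X\|_\F,\|Y\|_\F\le1$. A random term $o(1)$ tends to zero in norm, in probability. Constants $C$ depend only on $r$.

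Distances and Lipschitz constants refer to the Frobenius norm. An $L$-Lipschitz function of Gaussian matrices deviates from its mean or median by $u$, in a given direction, with probability at most $e^{-Nu^2/2L^2}$. On each of the two connected components of the orthogonal group, the same holds for the mean with another absolute constant in the exponent. Both settings satisfy a Poincar\'e inequality with constant $\cO(1/N)$; see \cite[Chapter~5]{Meckes}.

\section{The Proofs of the Main Results}\label{sec2}
\subsection{The Interpolation Inequality}
For $W=[W_1,W_2]\in\RR^{N\times2r}$ and $t\in[0,1)$, define the $r\times r$ matrix
\begin{align}
D_t(W)&\doteq\frac{W_1^\top W_1+W_2^\top W_2-t(W_1^\top W_2+W_2^\top W_1)}{1-t^2}\label{Dt}\\
&=\frac{(W_1+W_2)^\top(W_1+W_2)}{2(1+t)}+\frac{(W_1-W_2)^\top(W_1-W_2)}{2(1-t)}\;.\label{Dt2}
\end{align}
Let $\Gamma\in\RR^{N\times2r}$ be Gaussian and independent of $O$. For a $2r\times2r$ matrix $\cC\succeq0$, set
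\begin{gather}
Z\doteq\Gamma\cC^{1/2},\qquad W\doteq[X,O^\top Y]-Z,\label{W}\\
m_N(t,\cC)\doteq\EE\min_{(X,Y)\in T}\lambda_{\max}(D_t(W)),\qquad\Phi_N(t)\doteq\inf_{\cC\succeq0}m_N(t,\cC)\;.\nonumber
\end{gather}

\begin{proposition}\label{P1}
Fix $r$ and $t_1\in(0,1)$. Let $O$ be uniformly distributed on either component of the orthogonal group. Uniformly over nonempty compact sets $T$ on which $\|X\|,\|Y\|\le1$,
\[
\Phi_N(0)\le\Phi_N(t_1)+o(1)\;.
\]
\end{proposition}

\subsection{Order Parameters and Householder Dice}
It is convenient to allow $G$ and $H$ to have any fixed number $k$ of columns, and to use the one-sided defect
\[
\Delta^+(X,Y)\doteq\|X^\top X-Y^\top Y\|+\max_{\|u\|=1}\bigl(\|Xu\|^2-\|G^\top Xu\|^2-\|H^\top Yu\|^2\bigr)_+\le\Delta(X,Y)\;.
\]
A compact set $S\subset\BB$ is \emph{$(\eps,k)$-feasible} if $\PP(\min_S\Delta^+\le\eps)\ge1/2$.

\begin{lemma}\label{normal}
Let $\eps\in(0,1)$, let $N\ge N_0(r,k,\eps)$, and let $S$ be $(\eps,k)$-feasible. There are deterministic $r\times r$ matrices $0\preceq\cA,\cB\preceq I$ with the following property. For independent Gaussian $G,H\in\RR^{N\times r}$, with probability at least $1-e^{-\eps N}$, some $(X,Y)\in S$ satisfies
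\begin{equation}\label{SE}
G^\top X=\cA,\qquad H^\top Y=\cB,\qquad X^\top X=\cA^2+\cB^2,\qquad Y^\top Y=\cA^2+\cB^2
\end{equation}
up to errors of norm at most $C\sqrt\eps$.
\end{lemma}
\begin{proof}
Adding columns to $G$ and $H$ can only decrease $\Delta^+$, so we may assume $k\ge2r$. With probability at least $1/3$, we have $\|G\|^2\le1+\eps$ and some $(X,Y)\in S$ has $\Delta^+\le\eps$. Take polar decompositions $G^\top X=c\cA$ and $H^\top Y=c_1\mathcal D$, with frames $c,c_1\in\RR^{k\times r}$. Then $\cA^2\preceq X^\top X+\eps I$, and
\[
\cB\doteq(X^\top X+\eps I-\cA^2)^{1/2}\quad\text{satisfies}\quad\cB^2\preceq\mathcal D^2+2\eps I\;.
\]
Hence $\mathcal K\doteq(\mathcal D^2+2\eps I)^{-1/2}\cB$ is a contraction, and $\|\mathcal K^\top\mathcal D-\cB\|\le\sqrt{2\eps}$. Choose a frame $c_2\in\RR^{k\times r}$ orthogonal to $c_1$, and put $c'\doteq c_1\mathcal K+c_2(I-\mathcal K^\top\mathcal K)^{1/2}$. This is a frame, and $(Hc')^\top Y=\mathcal K^\top\mathcal D$. So \eqref{SE} holds up to $C\sqrt\eps$ for the fields $(Gc,Hc')$.

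Round $(c,c',\cA,\cB)$ to a finite $\eps$-net of frames and of matrices between $0$ and $I$. Some deterministic value then works with probability at least $p(r,k,\eps)>0$. For that value, $Gc$ and $Hc'$ are independent and Gaussian. The minimum over $S$ of the largest error in \eqref{SE} is a $1$-Lipschitz function of these two matrices. Its mean is therefore at most $C\sqrt\eps$ for large $N$, and Gaussian concentration completes the proof.
\end{proof}

The next lemma is a form of the Householder dice representation \cite{Lu}. It produces exactly Gaussian vectors, which matters because our procedures need not be continuous.

\begin{lemma}\label{dice}
Consider a procedure that makes a bounded number of products with unit vectors. After each product it can generate a Gaussian vector $\xi$, independent of everything it saw or drew before that product, with the following property. Call \emph{left} the inputs to $O$ and the vectors $\xi$ attached to products with $O^\top$. Call \emph{right} the inputs to $O^\top$ and the vectors $\xi$ attached to products with $O$. If every input has inner product $o(1)$ with all earlier vectors of its own side, then every product equals its $\xi$ up to $o(1)$.
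\end{lemma}
\begin{proof}
By symmetry, consider a product $Ou$. Let $\mathcal U$ be the span of the earlier inputs to $O$ and outputs of $O^\top$. The procedure knows $O$ on $\mathcal U$. Given its past, $O$ is a uniformly distributed isometry from $\mathcal U^\perp$ to $(O\mathcal U)^\perp$. If $u\in\mathcal U$, draw $\xi$ afresh. Otherwise, let $\hat u$ be the normalized projection of $u$ onto $\mathcal U^\perp$. The vector $O\hat u$ can be computed from $Ou$, and it is conditionally uniform on the unit sphere of $(O\mathcal U)^\perp$. Give it the length of an independent Gaussian vector of that subspace, and add an independent Gaussian component in $O\mathcal U$. The result $\xi$ has the required law, and $\xi=O\hat u+o(1)$.

Under the hypothesis, induction shows that the vectors spanning $\mathcal U$ are orthonormal up to $o(1)$, and that $u$ has inner product $o(1)$ with each of them. Hence $\hat u=u+o(1)$.
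\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
Fix $\eps\in(0,1/10)$. We first prove the following claim, for some $c\in(0,\eps)$ and all large $N$.

\smallskip
\emph{Let $S\subset\BB$ be compact, with $X^\top X=Y^\top Y$ on $S$. If $S$ contains a pair with $Y=OX$ with probability at least $e^{-cN}$, then $S$ is $(10\eps,2r)$-feasible.}
\smallskip

Let $T$ consist of the pairs $(X_0,Y_0)=(XE,YE)$, where $(X,Y)\in S$ and $E\doteq(X^\top X+\eps I)^{-1/2}$. Then $\|X_0\|,\|Y_0\|\le1$. The function $\mathsf d(O)\doteq\min_T\|X_0-O^\top Y_0\|_\F$ is $1$-Lipschitz. On one component of the orthogonal group it vanishes with conditional probability at least $e^{-cN}$, and we work on that component. Concentration gives $\EE\mathsf d^2\le C(c+1/N)$. Take $t_1=1-\eps$ and $\cC=0$. By \eqref{Dt2},
\[
\Phi_N(t_1)\le\frac2{1+t_1}+\frac{\EE\mathsf d^2}{2(1-t_1)}\le1+2\eps
\]
if $c$ is small enough. Proposition~\ref{P1} then gives $\Phi_N(0)\le1+3\eps$.

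Let $P$ and $P'$ project onto the columns of $\Gamma$ and $O\Gamma$. They are independent, uniformly distributed projections of rank $2r$. For every $\cC$,
\[
D_0(W)\succeq X_0^\top P^\perp X_0+Y_0^\top P'^\perp Y_0\;.
\]
The minimum over $T$ of the largest eigenvalue of the right side is a Lipschitz function of $(P,P')$, with mean at most $1+3\eps$. It is thus at most $1+4\eps$ with probability at least $3/4$. Multiplying by $E^{-1}$ on both sides, we find $(X,Y)\in S$ with
\[
X^\top P^\perp X+Y^\top P'^\perp Y\preceq X^\top X+9\eps I,\quad\text{that is,}\quad X^\top X\preceq X^\top PX+Y^\top P'Y+9\eps I\;.
\]
We can realize $P=GG^\top+o(1)$ and $P'=HH^\top+o(1)$ with independent Gaussian $G,H\in\RR^{N\times2r}$. The claim follows.

Now let $\mu$ be the law of $(X,OX)$, and let $\nu$ be the law of two independent Gaussian matrices in $\RR^{N\times r}$. Let $S$ be a compact subset of the support of $\mu$. If $\mu(S)\ge e^{-cN}$, the claim and Lemma~\ref{normal} apply to $S$. Since \eqref{SE} implies $\Delta=0$, we obtain in all cases
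\[
\mu(S)\le\nu\bigl(\min\nolimits_S\Delta\le C\sqrt\eps\bigr)+e^{-cN}\;.
\]
We use Strassen's theorem \cite{Strassen}: if $\mathcal R$ is a closed relation between two Polish spaces and $\mu(S)\le\nu(\mathcal R(S))+\alpha$ for all closed $S$, then some coupling of $\mu$ and $\nu$ gives $\mathcal R$ probability at least $1-\alpha$. We apply it to $\mathcal R=\{\Delta\le C\sqrt\eps\}$ and draw $(G,H)$ from the resulting conditional law given $(X,OX)$. Renaming $\eps$ proves the first assertion. The second follows by applying the first to a rescaled measurable minimizer of $\|Y-OX\|$ over $T$.\qed

\subsection{Proof of Theorem~\ref{th2}}
Apply Lemma~\ref{normal} with $\eps\to0$ slowly. It gives deterministic $\cA,\cB$, depending on $N$, for which \eqref{SE} has a solution in $T$ up to $o(1)$.

Let $\Gamma,\Gamma'$ be independent Gaussian matrices with a fixed number $k\ge r$ of columns. Then, simultaneously for all frames $c,c'\in\RR^{k\times r}$, some $(X,Y)\in T$ satisfies
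\begin{equation}\label{uniformSE}
\Gamma^\top X=c\cA,\qquad\Gamma'^\top Y=c'\cB,\qquad X^\top X=Y^\top Y=\cA^2+\cB^2
\end{equation}
up to $o(1)$. Indeed, for fixed $c,c'$, solve \eqref{SE} with $(G,H)=(\Gamma c,\Gamma'c')$. This solution is independent of $\Gamma(I-cc^\top)$ and $\Gamma'(I-c'c'^\top)$, so it is orthogonal to them up to $o(1)$. Finite nets of frames give the uniformity.

The dynamics starts from independent Gaussian matrices $G_1=\Xi_0$ and $H_1=\Xi_0'$ in $\RR^{N\times r}$. At step $t$, put $\Gamma=[\Xi_0,\dots,\Xi_{t-1}]$ and $\Gamma'=[\Xi_0',\dots,\Xi_{t-1}']$. Suppose that $G_t=\Gamma c$ and $H_t=\Gamma'c'$ for some, possibly random, frames $c,c'$. Choose $(X_t,Y_t)\in T$ minimizing the error in \eqref{uniformSE}. The remainder $\widetilde X_t\doteq X_t-G_t\cA$ satisfies
\[
\Gamma^\top\widetilde X_t=o(1),\qquad\widetilde X_t^\top\widetilde X_t=\cB^2+o(1)\;.
\]
Choose a frame $U_t\in\RR^{N\times r}$, orthogonal to $\Gamma,U_1,\dots,U_{t-1}$, such that $\widetilde X_t$ lies in the span of $\Gamma,U_1,\dots,U_t$. Construct $U_t'$ in the same way from $\widetilde Y_t\doteq Y_t-H_t\cB$. Compute $OU_t$ and $O^\top U_t'$, and let $\Xi_t'$ and $\Xi_t$, respectively, be the Gaussian matrices that Lemma~\ref{dice} attaches to these products.

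Each $\Xi_s$ is independent of $U_1,\dots,U_s$ and orthogonal to the later frames, and the same holds with primes. So the columns of $[\Gamma,U_1,\dots,U_t]$ are orthonormal up to $o(1)$, and Lemma~\ref{dice} gives $OU_t=\Xi_t'+o(1)$ and $O^\top U_t'=\Xi_t+o(1)$. By polar decomposition, $\widetilde X_t=[U_1,\dots,U_t]\hat c\,\cB+o(1)$ for a frame $\hat c$. We set $H_{t+1}\doteq[\Xi_1',\dots,\Xi_t']\hat c$, and define $G_{t+1}$ symmetrically. Then
\[
O\widetilde X_t=H_{t+1}\cB+o(1),\qquad O^\top\widetilde Y_t=G_{t+1}\cA+o(1),
\]
and consequently
\[
OX_t-Y_t=(H_{t+1}-H_t)\cB-O(G_{t+1}-G_t)\cA+o(1)\;.
\]
The sum over $t\le n$ telescopes and has norm at most $4+o(1)$. Since $n$ is arbitrary, the convex hull of $T$ is solvable. The equivalence for convex sets follows from Theorem~\ref{th1}.\qed

\subsection{Proof of Theorem~\ref{th3}}
By scaling, we take $\delta=1$. Fix a small $\eps=\eps(r,d)$, to be specified at the end. Put $k\doteq2rd$, and let $r'$ be the number of columns in $T^{1,d,b}$.

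\subsubsection*{From a Tree to a Strategy}
The tree depends on the Gaussian fields, so we first extract a deterministic object from it. We use the fact that concentration improves for many orthogonal points, an idea due to Subag \cite{Subag2} that is also used in \cite{HS2}.

Fix $\eps$-nets of $d\,\BB$ and of the set of $N\times k$ frames, and let a hat denote rounding to these nets. There are at most $e^{KN}$ triples $(\hat z,\hat V,\hat V')$, where $K=K(r,d,\eps)$ does not depend on $b$. Starting from $T_d\doteq T$, define for $j=d,\dots,1$
\begin{align*}
S_j(z,V,V')&\doteq\bigl\{(X,Y)\in\BB:\ \operatorname{dist}(\hat z+(X,Y),T_j)\le\eps,\ \|\hat V^\top X\|\le\eps,\ \|\hat V'^\top Y\|\le\eps\bigr\},\\
T_{j-1}&\doteq\bigl\{z\in d\,\BB:\ S_j(z,V,V')\text{ is $(\eps,r')$-feasible for all frames }V,V'\in\RR^{N\times k}\bigr\}\;.
\end{align*}
We claim that $0\in T_0$ for all large $N$, if $b$ is large enough.

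Let $S$ be one of the at most $de^{KN}$ sets $S_j(z,V,V')$, and suppose that it is not feasible. Call $m$ elements of $S$ orthogonal if $X_i^\top X_l=Y_i^\top Y_l=0$ for $i\ne l$. If such $m$-tuples exist, let $\Psi(G,H)$ be the minimum over them of $(\sum_i\Delta^+(X_i,Y_i)^2)^{1/2}$. On $\BB$, the defect $\Delta^+$ is a $2$-Lipschitz function of $(G^\top X,H^\top Y)$. Orthogonality gives
\begin{equation}\label{bessel}
\sum_iX_iX_i^\top\preceq I,\qquad\sum_iY_iY_i^\top\preceq I,
\end{equation}
so $\Psi$ is $2$-Lipschitz for every $m$. Its median is at least $\eps\sqrt m$. Hence
\[
\PP(\Psi\le\eps\sqrt m/2)\le e^{-\eps^2mN/32}\;.
\]
Choose $m>32K/\eps^2$ and $b\ge m+2k/\eps^2$. With probability tending to one, no infeasible $S$ contains $m$ orthogonal elements with $\Delta^+\le\eps/2$. By hypothesis, with probability tending to one there is also a tree with defect at most $\eps/2$. Restricting to diagonal blocks shows that each of its increments has $\Delta^+\le\eps/2$. Fix a realization for which both events occur.

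We show by backward induction that the partial sums of this tree at depth $j$ lie in $T_j$. This is true for $j=d$. Let $z$ be a partial sum at depth $j-1$, and let $V,V'$ be frames. By \eqref{bessel}, at most $2k/\eps^2$ of the $b$ increments leaving $z$ violate $\|\hat V^\top X\|\le\eps$ or $\|\hat V'^\top Y\|\le\eps$. The others, at least $m$ of them, are orthogonal elements of $S_j(z,V,V')$. This set is therefore feasible, so $z\in T_{j-1}$. The claim follows.

\subsubsection*{The Dynamics}
The procedure keeps a point $z_j\in T_j$ and two \emph{reserves} $R_j,R_j'\in\RR^{N\times r}$. It takes the fields for each step out of the reserves, and then refills the reserves with the outputs of that step. It starts from $z_0=0$ and independent Gaussian matrices $R_0,R_0'$.

At step $j$, choose a frame $V\in\RR^{N\times k}$ whose span contains the earlier $G_i,U_i$, and a frame $V'$ whose span contains the earlier $H_i,U_i'$. Let $\cA_j,\cB_j$ be given by Lemma~\ref{normal} for the feasible set $S\doteq S_j(z_{j-1},V,V')$. For $0\preceq\cA\preceq I$, define the symmetric orthogonal matrix
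\[
\mathsf M(\cA)\doteq\begin{pmatrix}\cA&(I-\cA^2)^{1/2}\\(I-\cA^2)^{1/2}&-\cA\end{pmatrix}.
\]
Draw fresh Gaussian matrices $F_j,F_j'\in\RR^{N\times r}$ and set
\begin{equation}\label{take}
[G_j,L_j]\doteq[R_{j-1},F_j]\,\mathsf M(\cA_j),\qquad[H_j,L_j']\doteq[R_{j-1}',F_j']\,\mathsf M(\cB_j)\;.
\end{equation}
Choose $(X_j,Y_j)\in S$ minimizing the error in \eqref{SE} for the fields $(G_j,H_j)$. Choose $z_j\in T_j$ within distance $3\eps$ of $z_{j-1}+(X_j,Y_j)$. Project $X_j$ onto the orthogonal complement of the columns of $V$ and $G_j$. Let $U_j$ be a polar factor of this projection, chosen as a frame inside that complement. Define $U_j'$ in the same way from $Y_j$, $V'$ and $H_j$. Compute $OU_j$ and $O^\top U_j'$, let $\Xi_j'$ and $\Xi_j$ be the respective Gaussian matrices of Lemma~\ref{dice}, and set
\begin{equation}\label{refill}
[R_j,E_j]\doteq[\Xi_j,L_j]\,\mathsf M(\cA_j),\qquad[R_j',E_j']\doteq[\Xi_j',L_j']\,\mathsf M(\cB_j)\;.
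\end{equation}
The output is $z_d\in T$.

\subsubsection*{The Error}
Let $\cG_j$ be generated by $(G_i,H_i)_{i\le j}$. All choices are made by fixed measurable rules. Thus $V,V',\cA_j,\cB_j$ are $\cG_{j-1}$-measurable, and $X_j,Y_j,z_j,U_j,U_j'$ are $\cG_j$-measurable.

Given $\cG_{j-1}$, the matrices $R_{j-1},E_1,\dots,E_{j-1}$ and their primed versions are independent and Gaussian. This follows by induction, since \eqref{take} and \eqref{refill} are $\cG_{j-1}$-measurable orthogonal maps and $F_j,F_j',\Xi_j,\Xi_j'$ are fresh. The same induction gives two further facts:
\begin{enumerate}
\item[(a)] $G_j$ and $H_j$ are independent Gaussian matrices, independent of $\cG_{j-1}$;
\item[(b)] given $\cG_j$, the matrices $L_j,E_1,\dots,E_{j-1}$ and their primed versions are independent and Gaussian.
\end{enumerate}
By (a), Lemma~\ref{normal} applies at each step, and $[V,G_j]$ and $[V',H_j]$ are frames up to $o(1)$. Also $\|V^\top X_j\|\le2\eps$. So the projection of $X_j$ used above is within $C\sqrt\eps$ of $X_j-G_j\cA_j$, and its Gram matrix is within $C\sqrt\eps$ of $\cB_j^2$. Taking square roots, and arguing likewise for $Y_j$, we get with probability tending to one
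\begin{equation}\label{split}
\|X_j-G_j\cA_j-U_j\cB_j\|+\|Y_j-H_j\cB_j-U_j'\cA_j\|\le C\eps^{1/4}\;.
\end{equation}

Inverting \eqref{take} and \eqref{refill} expresses each $\Xi_i$ with $i<j$ through $G_1,\dots,G_j,L_j,E_1,\dots,E_{j-1}$, with bounded coefficients. The frame $U_j$ is orthogonal to $G_1,\dots,G_j$ and to $U_1,\dots,U_{j-1}$ by construction. By (b), it is orthogonal up to $o(1)$ to $L_j,E_1,\dots,E_{j-1}$. The same holds for $U_j'$, which is moreover independent of $\Xi_j'$. Lemma~\ref{dice} therefore gives $OU_j=\Xi_j'+o(1)$ and $O^\top U_j'=\Xi_j+o(1)$.

Finally, \eqref{take} and \eqref{refill} imply $R_j-R_{j-1}=(\Xi_j-G_j)\cA_j$ and $R_j'-R_{j-1}'=(\Xi_j'-H_j)\cB_j$. Together with \eqref{split}, this shows that
\[
\bigl\|OX_j-Y_j-(R_j'-R_{j-1}')+O(R_j-R_{j-1})\bigr\|\le C\eps^{1/4}+o(1)\;.
\]
We sum over $j$. Each of $R_0,R_0',R_d,R_d'$ is Gaussian and so has norm $1+o(1)$. Hence $z_d=(X,Y)$ satisfies $\|OX-Y\|\le4+Cd\eps^{1/4}+o(1)$. We choose $\eps$ so that $Cd\eps^{1/4}<1$.\qed

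\section{Proof of Proposition~\ref{P1}}\label{sec3}
Suppose that the proposition fails. Then there are $\eta\in(0,1/8)$ and sets $T_N$ with
\begin{equation}\label{contra}
\Phi_N(0)\ge\Phi_N(t_1)+20\eta
\end{equation}
along a subsequence. For $t\le t_1$ we have $m_N(t,0)\le2/(1-t_1)$. Since $\tr D_t(W)\ge\|W\|_\F^2/2$, we also have $m_N(t,\cC)\ge\tr\cC/(4r)-1$. Fix $L$ so large that
\begin{equation}\label{coercive}
m_N(t,\cC)\ge m_N(t,0)+2\qquad\text{whenever }\tr\cC\ge L\;.
\end{equation}
From now on, $t\in[0,t_1]$, $\cC\succeq0$ and $\tr\cC\le L$.

\subsection{The Perturbed Free Energy}
We introduce a sequence of observables $h_1,h_2,\dots$ of $(W,Z)$. The first ones are the entries of $W^\top W$ and of $Z^\top W$. The remaining ones enumerate the fields
\begin{equation}\label{fields}
h(W)=N^{-1/2}\bigl(\mathsf g,\ w_{i_1}\otimes\dots\otimes w_{i_p}\pm w_{j_1}\otimes\dots\otimes w_{j_p}\bigr)_\F
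\end{equation}
over all $p\ge1$, all indices and both signs. Here $w_1,\dots,w_{2r}$ are the columns of $W$, and each field has its own independent tensor $\mathsf g$ with i.i.d.\ $\mathcal N(0,1)$ entries. A field $h_j$ has covariance $\zeta_j(W^\top W')/N$ for a polynomial $\zeta_j$. For the two signs in \eqref{fields}, the polynomials differ by $2(\pi(R)+\pi(R^\top))$, where $\pi(R)=\prod_aR_{i_aj_a}$. So the $\zeta_j$ and the constants span all polynomials that are invariant under transposition.

Let $f(D)\doteq\kappa^{-1}\log\tr e^{\kappa D}$. This function is within $\kappa^{-1}\log r$ of $\lambda_{\max}(D)$, it has bounded first and second derivatives, and $\nabla f(D)\succ0$. Let $T'\subset T$ be a net of small fixed mesh, so that $\log|T'|=\cO(N)$. For $\theta\in\RR^\ell$, define
\[
\cH\doteq-\tfrac12f(D_t(W))+\sum_{j\le\ell}\theta_jh_j,\qquad\widehat F\doteq\frac1{\beta N}\log\sum_{(X,Y)\in T'}e^{\beta N\cH},\qquad F(t,\cC,\theta)\doteq\EE\widehat F\;.
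\]
We fix $\kappa$, the mesh, and then $\beta$, all independent of $N$, such that
\[
|F(t,\cC,0)+m_N(t,\cC)/2|\le\eta
\]
for all admissible $t$ and $\cC$. We take $\ell$ large enough to include the entries of $W^\top W$ and $Z^\top W$. We write $\langle\cdot\rangle$ for the Gibbs average, $W^1,W^2,\dots$ for independent samples from the Gibbs measure, and $R^{lm}\doteq(W^l)^\top W^m$ for their overlaps.

For fixed $p$, the injective norm of $N^{-1/2}\mathsf g$ has moments bounded in $N$, by a net argument. Hence, for fixed $\ell$, a single random variable with moments bounded in $N$ dominates $\|Z\|_\F$, $\|W\|_\F$, the $|h_j|$, and the operator norms of their first two derivatives, uniformly on $T'$. This justifies the limits of expectations taken below. It also shows that $F$ is Lipschitz in $\theta$, uniformly in $N$. Moreover, the Poincar\'e inequality in $(O,\Gamma,\mathsf g)$ gives, for bounded $\theta$,
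\begin{equation}\label{var}
\operatorname{Var}\widehat F=\cO(1/N)\;.
\end{equation}

\subsection{The Contact Point}
Let $s>0$ be small, and let $(t,\cC,\theta)$ maximize
\begin{equation}\label{contact}
F(t,\cC,\theta)-\eta t-s^{-2}\|\theta-s\mathbf 1\|^2\;.
\end{equation}
In what follows, the constants in $\cO(\cdot)$ may depend on $\ell$, but not on $s$ or $N$. Comparison with $\theta=s\mathbf 1$ gives $\|\theta-s\mathbf 1\|=\cO(s^2)$. So for small $s$ all $\theta_j$ lie in $[s/2,2s]$, and in this range $F$ is within $2\eta$ of $-m_N/2$. Now \eqref{contra} excludes $t=0$, and \eqref{coercive} excludes $\tr\cC=L$. Since $t>0$, at the maximizer we have
\begin{equation}\label{dt}
\partial_tF\ge\eta\;.
\end{equation}

We next show that the observables concentrate. Put $a_j\doteq2s^{-2}(\theta_j-s)$, and fix $\lambda>0$. By maximality, $F(t,\cC,\theta\pm\lambda e_j)-F(t,\cC,\theta)\le\pm a_j\lambda+s^{-2}\lambda^2$. With \eqref{var}, this yields
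\[
\bigl\langle e^{\pm\beta N\lambda(h_j-a_j)}\bigr\rangle\le\exp\bigl(\beta N(s^{-2}\lambda^2+o(1))\bigr)\;.
\]
By Markov's inequality, the Gibbs probability of $|h_j-a_j|>2\lambda/s^2$ tends to zero in probability. As $\lambda$ is arbitrary,
\begin{equation}\label{conc}
\lim_{N\to\infty}\EE\langle|h_j-a_j|\rangle=0,\qquad j\le\ell\;.
\end{equation}

We now let $N\to\infty$, then $s\to0$, and then $\ell\to\infty$. We do so along subsequences on which $t$ converges and the joint law of $Z^\top W^1$ and $(R^{lm})$ under $\EE\langle\cdot\rangle$ converges. We keep the same letters for the limits. By \eqref{conc}, in the limit all $R^{ll}$ equal a deterministic matrix $Q$, and $Z^\top W^1$ equals a deterministic matrix $\mathcal S$. In particular, the limiting overlaps are bounded. Since $D_t(W)$ depends only on $W^\top W$, the matrix $\nabla f(D_t(W))$ converges to a deterministic $\Lambda\succ0$. Define
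\[
M\doteq\frac1{1-t^2}\begin{pmatrix}\Lambda&-t\Lambda\\-t\Lambda&\Lambda\end{pmatrix},\qquad\chi\doteq\beta\,(Q-\EE R^{12})\;.
\]
By \eqref{Dt}, $\tr(\Lambda D_t(W))=\tr(MW^\top W)$. So the gradient of $-\frac12f(D_t(W))$ in $W$ equals $-WM$, up to an error that vanishes in the limit. The perturbation contributes $\cO(s)$ to every formula below that involves derivatives of $\cH$ in $W$ or $Z$, so its contribution vanishes as well.

Let $Q_{12}$ be the upper right $r\times r$ block of $Q$. Since $(1-t^2)\partial_tD_t=2tD_t-W_1^\top W_2-W_2^\top W_1$, inequality \eqref{dt} becomes
\begin{equation}\label{positive}
\tr(\Lambda Q_{12})-t\tr(MQ)\ge(1-t^2)\eta>0\;.
\end{equation}
We will show that the left side is nonpositive, using three variations of the free energy.

\subsection{Variation of the Perturbation}
Let $h_j$, $j\le\ell$, be one of the fields \eqref{fields}, and let $\Psi$ be a bounded continuous function of $(R^{lm})_{l,m\le n}$. Gaussian integration by parts gives
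\[
\EE\langle\Psi h_j(W^1)\rangle=\beta\theta_j\,\EE\Bigl\langle\Psi\Bigl(\sum_{l\le n}\zeta_j(R^{1l})-n\zeta_j(R^{1,n+1})\Bigr)\Bigr\rangle\;.
\]
By \eqref{conc}, the left side equals $\EE\langle\Psi\rangle\,\EE\langle h_j\rangle+o(1)$ as $N\to\infty$. We evaluate $\EE\langle h_j\rangle$ by the same formula with $n=1$ and $\Psi=1$, and divide by $\beta\theta_j\ge\beta s/2$. Passing to the limit, we obtain the Ghirlanda--Guerra identities
\begin{equation}\label{GG}
n\,\EE[\Psi\zeta(R^{1,n+1})]=\EE[\Psi]\,\EE[\zeta(R^{12})]+\sum_{l=2}^n\EE[\Psi\zeta(R^{1l})]\;.
\end{equation}
By linearity, they hold for every polynomial $\zeta$ with $\zeta(R)=\zeta(R^\top)$.

\begin{lemma}\label{sym}
Let $(R^{lm})_{l,m\ge1}$ be a random array of square matrices whose law is invariant under finite permutations of the indices. Suppose that every block matrix $(R^{lm})_{l,m\le n}$ is positive semidefinite, that $R^{ll}=Q$ is deterministic, and that \eqref{GG} holds for all $n$, $\Psi$ and $\zeta$ as above. Then $R^{12}$ is almost surely symmetric.
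\end{lemma}

The proof is in Appendix~\ref{app}. Positive semidefiniteness of the array gives $R^{11}+R^{22}-R^{12}-R^{21}\succeq0$. With the lemma, this becomes
\begin{equation}\label{psd}
Q-R^{12}\succeq0\quad\text{almost surely.}
\end{equation}

\subsection{Variation of the Gaussian Field}
Let $v\in\RR^{2r}$, and let $g$ be a fresh Gaussian vector. Replacing $Z$ by $Z+\sqrt\lambda\,gv^\top$ replaces $\cC$ by $\cC+\lambda vv^\top$. This is admissible for small $\lambda>0$, because $\tr\cC<L$. Maximality in \eqref{contact} therefore implies that the $2r\times2r$ matrix with entries
\[
\frac1N\sum_{i\le N}\EE\,\partial_{Z_{ia}}\partial_{Z_{ib}}\widehat F=\frac1N\sum_{i\le N}\EE\langle\partial_{Z_{ia}}\partial_{Z_{ib}}\cH\rangle+\beta\sum_{i\le N}\EE\bigl\langle\partial_{Z_{ia}}\cH^1\,(\partial_{Z_{ib}}\cH^1-\partial_{Z_{ib}}\cH^2)\bigr\rangle
\]
is negative semidefinite. In the first sum on the right, the terms containing $\nabla^2f$ are quadratic in the $i$th row of $W$, so they contribute $\cO(1/N)$. The rest of that sum tends to $-M$. The second term tends to $M\chi M$. Hence
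\begin{equation}\label{chi}
\chi\preceq M^{-1}\;.
\end{equation}

Next, replace $Z$ by $Z(I+\lambda\mathcal K)$, where $\mathcal K$ is any $2r\times2r$ matrix. This replaces $\cC$ by $(I+\lambda\mathcal K)^\top\cC(I+\lambda\mathcal K)$, which is admissible for small $\lambda$ of either sign. Therefore $\EE\langle Z^\top\nabla_Z\cH\rangle=0$. In the limit this reads $\mathcal SM=0$, so
\begin{equation}\label{orth}
\mathcal S=0\;.
\end{equation}

\subsection{Variation of the Haar Matrix}
Write $Z=[Z_1,Z_2]$ and $V\doteq O^\top Y=W_2+Z_2$. Let $\partial_{ij}$ be the derivative along the rotations $O^\top\mapsto e^{\lambda(e_ie_j^\top-e_je_i^\top)}O^\top$. These rotations preserve the law of $O$. They fix $W_1$ and $Z$, and $\partial_{ij}W_2=(e_ie_j^\top-e_je_i^\top)V$.

Consider the $N\times N$ matrices $K\doteq W_2\Lambda W_1^\top$ and
\[
\Omega\doteq K-K^\top=W\cJ W^\top,\qquad\text{where }\cJ\doteq\begin{pmatrix}0&-\Lambda\\\Lambda&0\end{pmatrix}.
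\]
We have $\sum_{i,j}\partial_{ij}K_{ij}=(N-1)\tr(\Lambda W_1^\top V)$. Let $\partial\cH$ be the matrix with entries $\partial_{ij}\cH$. Invariance gives $\sum_{i,j}\EE\,\partial_{ij}\langle K_{ij}\rangle=0$, that is,
\begin{equation}\label{ward}
\frac{N-1}N\,\EE\langle\tr(\Lambda W_1^\top V)\rangle=-\beta\,\EE\bigl\langle(K^1,\partial\cH^1-\partial\cH^2)_\F\bigr\rangle\;.
\end{equation}
Here $\partial\cH=\Pi V^\top-V\Pi^\top$, where $\Pi$ is the gradient of $\cH$ in $W_2$. In the limit we may replace $\Pi$ by $(tW_1-W_2)\Lambda/(1-t^2)$. We may also replace $V$ by $W_2$: every term of \eqref{ward} involving $Z_2$ contains a block of $Z^\top W^1$ as a factor, and vanishes by \eqref{orth}. After these replacements, $\partial\cH=-t\,\Omega/(1-t^2)$. Since $(K^1,\Omega^l)_\F=\frac12\tr(\cJ^\top R^{1l}\cJ R^{l1})$, identity \eqref{ward} becomes
\[
\tr(\Lambda Q_{12})=\frac{\beta t}{2(1-t^2)}\,\EE\bigl[\tr(\cJ^\top Q\cJ Q)-\tr(\cJ^\top R^{12}\cJ R^{21})\bigr]\;.
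\]
Put $\mathcal D\doteq Q-R^{12}$. By Lemma~\ref{sym} and $\cJ^\top=-\cJ$, the expression in brackets equals
\[
2\tr(\cJ^\top Q\cJ\mathcal D)-\tr(\cJ^\top\mathcal D\cJ\mathcal D)\;.
\]
The last trace is nonnegative by \eqref{psd}. Using \eqref{chi} and $\cJ^\top Q\cJ\succeq0$, we conclude that
\[
\tr(\Lambda Q_{12})\le\frac t{1-t^2}\tr(\cJ^\top Q\cJ\chi)\le\frac t{1-t^2}\tr(Q\,\cJ M^{-1}\cJ^\top)\;.
\]
Direct multiplication gives
\[
M^{-1}=\begin{pmatrix}\Lambda^{-1}&t\Lambda^{-1}\\t\Lambda^{-1}&\Lambda^{-1}\end{pmatrix},\qquad\cJ M^{-1}\cJ^\top=(1-t^2)M\;.
\]
Thus $\tr(\Lambda Q_{12})\le t\tr(MQ)$. This contradicts \eqref{positive} and proves Proposition~\ref{P1}.\qed

\section{Outlook}\label{sec4}
We have not obtained an exact solvability criterion for every nonconvex set. The equations \eqref{SE} are replica symmetric, and the hypercube example shows that they can have spurious solutions. An exact criterion would presumably use a hierarchy of Gaussian fields in place of $Z$, and it would have to treat trees with large increments.

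It would be useful to extend Theorem~\ref{th3} to trees whose leaves solve \eqref{problem} for correlated copies of $O$, as in \cite{HS1}. Such an extension could show that a dynamics succeeds whenever some solution depends on $O$ in a Lipschitz way.

Finally, the compactness argument in Section~\ref{sec3} gives no rate of convergence. A quantitative version of Lemma~\ref{sym} would be the first step toward letting $r$ grow with $N$.

\appendix
\section{Proof of Lemma~\ref{sym}}\label{app}
Panchenko \cite{Panchenko} proved the symmetry of matrix overlaps as part of his synchronization theory. We give a direct argument, adapted from the proof of Talagrand's positivity principle \cite{Talagrand}.

Fix $\eps>0$. Write $l\sim m$ if some entry of the antisymmetric matrix $R^{lm}-R^{ml}$ is at least $\eps$. This defines a random graph on the indices.

We first show that its cliques have bounded size. In a clique, color each pair $l<m$ by a position $(a,b)$ with $R^{lm}_{ab}-R^{ml}_{ab}\ge\eps$. Consider a monochromatic subclique, relabeled in increasing order as $1,\dots,n$. By positive semidefiniteness, $R^{lm}_{ab}$ is the inner product of vectors $w_a^l$ and $w_b^m$ whose squared norms are at most $\tr Q$. By Hilbert's inequality, the matrix with off-diagonal entries $1/(m-l)$ and zero diagonal has norm at most $\pi$. Hence
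\[
\eps\,n(\log n-1)\le\eps\sum_{l<m}\frac1{m-l}\le\sum_{l\ne m}\frac{R^{lm}_{ab}}{m-l}\le\pi n\tr Q\;.
\]
This bounds $n$. By Ramsey's theorem, all cliques have size at most a deterministic constant $K$.

Let $p_n$ be the probability that $1\sim l$ for all $2\le l\le n$. The vertices of $\{1,\dots,n\}$ that are adjacent to all the others form a clique. By exchangeability, $np_n\le K$.

The array is bounded. So the Stone--Weierstrass theorem and a monotone class argument extend \eqref{GG} to bounded measurable $\Psi$ and to bounded measurable $\zeta$ that are invariant under transposition. Let $\Psi$ be the indicator of the event defining $p_n$, and let $\zeta(R^{lm})$ be the indicator of $l\sim m$. We obtain
\[
np_{n+1}=(p_2+n-1)p_n=\Bigl(1+\frac{p_2}{n-1}\Bigr)(n-1)p_n\;.
\]
If $p_2>0$, then $np_{n+1}\to\infty$, which contradicts the bound above. Thus $p_2=0$ for every $\eps>0$, and $R^{12}=R^{21}=(R^{12})^\top$ almost surely.\qed

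\end{document}
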